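\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\pr{\mathrm{pr}}
\def\Var{\mathrm{var}}
\def\Cov{\mathrm{cov}}
\def\RE{\mathbb{R}}
\def\Y{\mathbb{Y}}
\def\I{\mathbf{1}}
\def\by{\mathbf{y}}
\def\dd{\mathrm{d}}
\def\CC{\mathcal{C}}
\def\CG{\mathcal{G}}
\def\CH{\mathcal{H}}
\def\GP{\mathcal{G}a\mathrm{P}}
\def\PP{\mathrm{PP}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}

\title{Cutoff and Gaussian Limit Profile for the\\ Spatiotemporal Gamma Shot Noise Cox Process}
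\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence to equilibrium of a shot noise Cox process driven by autoregressive gamma random measures is studied. Bassetti, Casarin, Iacopini and Peruzzi proved convergence in distribution when the persistence parameter $\rho$ is less than one. Here the total variation distance on a window $B\subset\RE^d$ is determined, uniformly in time, up to an error that vanishes as the window grows. For regular kernels and homogeneous completely random initial measures, with one exception, it falls from one to zero along a Gaussian profile at time $\log|B|/(2\log(1/\rho))+O(1)$. This is half the time needed by the latent measure from an atomic start. Time-varying parameters are allowed, and a non-asymptotic bound is given on general Polish spaces. The factor $1/2$ becomes $1/4$ for the exceptional initial measure, and takes every value in $(1/2,1)$ for singular kernels. The main tool is a decorrelation property of the posterior distribution, valid at all parameter values.
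\end{abstract}

\section{Introduction}

Shot noise Cox processes are standard models for clustered point patterns \citep{Moller03}, and the Poisson-gamma random field of \citet{WI98} is among the most tractable of them. \citet{BCIP} made this field dynamic. In their SN-M-ARG process, the observed pattern $N_t$ is directed by a kernel smoothing of a measure-valued autoregressive gamma (M-ARG) process $W_t$. Their limit theorem states that, for constant parameters with persistence $\rho<1$, the Laplace functionals of $W_t$ and $N_t$ converge to those of a gamma random measure and a Poisson-gamma field. The theorem gives no rate. In particular, it does not say for how long knowledge of the present latent state helps to forecast the pattern in a large region.

This paper makes three contributions. First, we replace convergence in distribution by the exact asymptotic value of the total variation distance. Let $D_t(B)$ be the distance between the law of $N_t$ on $B$, given $W_1$, and the limit law. For a regular convolution kernel on $\RE^d$ and a homogeneous completely random $W_1$ of finite variance, other than the equilibrium mean measure, we prove that
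\[
D_t(B)=2\Phi\Big(\tfrac12\,\rho^{t-1}\sqrt{I\,|B|}\Big)-1+o(1)
\]
in mean and uniformly in $t$, as the window grows. Here $\Phi$ is the standard normal distribution function, and the constant $I>0$ is identified. The full statement, Theorem~\ref{thm:main}, also covers time-varying parameters and the unconditional law of $N_t$.

Second, we prove that the posterior distribution of the latent variables in the Poisson-gamma field has no long-range order. The likelihood of a pattern is a sum over all its partitions into clusters, and this result is what allows us to control that sum. No assumption of weak overlap between clusters is needed.

Third, we bound $D_t(B)$ for general spaces, base measures and kernels, and we find the other time scales that the model can have.

Section~\ref{sec:model} recalls the model and discusses earlier work. Section~\ref{sec:results} states the results, and Section~\ref{sec:ill} applies them to two standard specifications. The proofs are in the Appendix.

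\section{The Dynamic Poisson-Gamma Random Field}\label{sec:model}

\subsection{The Model and Its Limit}

Let $\Theta$ and $\Y$ be Polish spaces, $H$ a locally finite measure on $\Theta$, $\ell$ a $\sigma$-finite measure on $\Y$, and $K\ge0$ a measurable kernel on $\Y\times\Theta$. We write $H(f)=\int f\,\dd H$, and $\PP(\Lambda)$ for the Poisson process with mean measure $\Lambda$. The gamma random measure $\GP(H,s^{-1})$ has Laplace functional $\exp\{-H(\log(1+sf))\}$. Given positive numbers $(\beta_t,c_t)_{t\ge2}$ and a possibly random initial measure $W_1=\mu$, the SN-M-ARG process is defined by
\begin{gather*}
V_{t+1}\mid W_t\sim\PP(\beta_{t+1}W_t),\qquad W_{t+1}\mid V_{t+1}\sim\GP(H+V_{t+1},c_{t+1}^{-1}),\\
N_t\mid W_t\sim\PP\Big(\int_\Theta K(y,\theta)W_t(\dd\theta)\,\ell(\dd y)\Big).
\end{gather*}
For a bounded window $B\subset\Y$, put $a(\theta)=\int_BK(y,\theta)\ell(\dd y)$. As in \citet{BCIP}, we assume that $a$ is finite and $H(a)+\E\mu(a)<\infty$.

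Set $r_1=0$, $\eps_1=1$, and
\[
r_{t+1}=c_{t+1}(1+\beta_{t+1}r_t),\qquad \eps_{t+1}=\beta_{t+1}c_{t+1}\eps_t .
\]
These are $c_{t|1}$ and $\rho_{t|1}$ in the notation of \citet{BCIP}, whose Proposition~3.1 gives, for $f\ge0$,
\begin{equation}\label{eq:laplace}
\E\big(e^{-W_t(f)}\mid\mu\big)=\exp\Big\{-H\big(\log(1+r_tf)\big)-\mu\Big(\frac{\eps_tf}{1+r_tf}\Big)\Big\}.
\end{equation}
The \emph{time-homogeneous case} means $\beta_t=\beta$, $c_t=c$ and $\rho=\beta c<1$. Then
\[
\eps_t=\rho^{t-1},\qquad r_t=s(1-\eps_t),\qquad s=c/(1-\rho).
\]
In this case, their Propositions~3.2 and~3.3 show that $W_t$ converges in distribution to $W_\infty\sim\GP(H,s^{-1})$, and $N_t$ to the corresponding Cox process $N_\infty$. We use the notation $(W_\infty,N_\infty)$ for any given scale $s>0$.

\begin{definition}[Distance to equilibrium]
For a bounded window $B$, set
\[
D_t(B)=\sup_A\big|\pr(N_t|_B\in A\mid\mu)-\pr(N_\infty|_B\in A)\big|,
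\]
where $A$ ranges over measurable sets of configurations. The same distance without conditioning on $\mu$ is denoted by $\bar D_t(B)$.
\end{definition}

By convexity, $\bar D_t(B)\le\E D_t(B)$. For the sharp results we work on $\RE^d$, with $|B|$ the Lebesgue measure of $B$ and $U_h=(-h,h)^d$. The following conditions will be used.
\begin{enumerate}
\item[$(H_1)$] $\Theta=\Y=\RE^d$, $\ell(\dd y)=\dd y$, $H(\dd\theta)=\alpha\,\dd\theta$ with $\alpha>0$, and $K(y,\theta)=K(y-\theta)$ for a probability density $K$. Moreover, $r_t\to s\in(0,\infty)$ and $\eps_t\to0$.
\item[$(H_2)$] The function $K^h(y)=\sup_{x\in U_h}K(y+x)$ satisfies $\|K^h\|_1\to1$ as $h\downarrow0$.
\item[$(H_3)$] The Fourier transform of $K$ is nonzero almost everywhere.
\item[$(H_4)$] $\mu$ is a stationary completely random measure with $\E\mu(A)=m|A|$ and $\Var\,\mu(A)=v|A|$, where $0\le m,v<\infty$.
\end{enumerate}
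Condition $(H_2)$ implies that $K$ is bounded. Both $(H_2)$ and $(H_3)$ hold for Gaussian and Cauchy kernels and for the uniform density on a ball. Condition $(H_4)$ includes the empty start $\mu=0$ and the stationary start $\mu\sim\GP(H,s^{-1})$, for which $m=\alpha s$ and $v=\alpha s^2$.

\subsection{A Cluster Representation}

By \eqref{eq:laplace}, for $t\ge2$ and given $\mu$, the measure $W_t$ is completely random with L\'evy measure
\begin{equation}\label{eq:levy}
w^{-1}e^{-w/r}\dd w\,H(\dd\theta)+\eps r^{-2}e^{-w/r}\dd w\,\mu(\dd\theta),\qquad (r,\eps)=(r_t,\eps_t).
\end{equation}
A jump $(w,\theta)$ generates a Poisson pattern of intensity $wK(\cdot,\theta)$, whose \emph{parent} is $\theta$. It generates exactly $k$ points $\by=(y_1,\dots,y_k)$ in $B$, listed in random order, with density $e^{-wa(\theta)}w^k\prod_iK(y_i,\theta)/k!$. Integrating against \eqref{eq:levy} shows that the nonempty clusters in $B$ form a finite Poisson process on $\bigcup_{k\ge1}B^k$. Its mean measure $Q^B_{r,\eps}$ has $\ell^k$-density
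\begin{equation}\label{eq:QB}
\frac1kH(F_\by)+\frac\eps r\,\mu\Big(\frac{F_\by}{1+ra}\Big),\qquad
F_\by(\theta)=\prod_{i=1}^k\frac{rK(y_i,\theta)}{1+ra(\theta)} .
\end{equation}
The field $N_\infty$ corresponds to $(r,\eps)=(s,0)$. From now on, $k$ always denotes the size of the cluster $\by$.

Under $(H_1)$ the same computation applies to whole clusters in $\RE^d$, with $a=1$. Define
\[
q=\frac s{1+s},\qquad \gamma=\frac1{\alpha s(1+s)},\qquad K_\by(\theta)=\prod_{i=1}^kK(y_i-\theta),\qquad p_\by=\frac{K_\by}{\|K_\by\|_1}.
\]
The clusters of $N_\infty$ form a Poisson process $\Pi$ with mean measure $Q(\dd\by)=\alpha k^{-1}q^k\|K_\by\|_1\dd\by$, and $p_\by$ is the conditional density of the parent of $\by$. Put
\begin{equation}\label{eq:J}
X(\theta)=\sum_{\by\in\Pi}k\,p_\by(\theta),\qquad \hat X(\theta)=\E\big(X(\theta)\mid N_\infty\big),\qquad J=\gamma\,\Var\,\hat X(0).
\end{equation}
Thus $\hat X(\theta)\dd\theta$ is the posterior mean number of observed points whose parent lies in $\dd\theta$. The constant $J$ depends only on $(\alpha,s,K)$.

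\subsection{Comparison with Earlier Results}

The time-homogeneous M-ARG has the transition function of the branching diffusion with immigration of \citet{EG93}, sampled at discrete times. Rates of convergence for such processes are due to \citet{Stannat03}, \citet{Friesen} and \citet{Li21}, the last of whom obtains total variation estimates by coupling. In the present model, couple the two gamma measures by scaling and count the points generated by the second term of \eqref{eq:levy}. This gives
\begin{equation}\label{eq:coupling}
\E D_t(B)\le|r_t-s|H(a)+\eps_t\E\mu(a).
\end{equation}
Under $(H_1)$ and $(H_4)$, in the time-homogeneous case, the bound has order $\rho^t|B|$. No estimate of the distance for the latent process can improve this order, as the next remark shows.

\begin{remark}[The latent process]\label{rem:latent}
Assume $(H_1)$, let $t\ge2$, and let $\mu$ be purely atomic. With probability $\pi_t=1-e^{-\eps_t\mu(B)/r_t}$, the measure $W_t$ charges an atom of $\mu$ in $B$, which $W_\infty$ almost surely does not. Otherwise $W_t|_B$ is a gamma measure of scale $r_t$. Since the total mass is sufficient for the scale, the distance between the laws of $W_t|_B$ and $W_\infty|_B$ lies between $\pi_t$ and $\pi_t+\frac12(\alpha|B|)^{1/2}|\log(r_t/s)|$. From the stationary start, the time-homogeneous latent process therefore needs time $\log|B|/\log(1/\rho)+O(1)$ to forget $\mu$.
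\end{remark}

For the scalar square-root diffusion with small noise, \citet{BE24} proved cutoff with a Gaussian profile. That process is one-dimensional and fully observed. Our problem is one of asymptotic normality of a likelihood ratio under loss of information, in the sense of \citet{LY88}: the partition into clusters is hidden, and the perturbation is a nonstationary one determined by $\mu$.

The difficulty is that conditioning a random field on local observations can create long-range order \citep{RvH15}. In mean-field inference, the overlap of two posterior samples is known to concentrate after a small perturbation of the model \citep{BP22}, or at differentiability points of the free energy \citep{CI25}. Here we need such concentration for the unperturbed model at every parameter value.

\section{Rates, Cutoff, Limit Profiles}\label{sec:results}

\subsection{A Bound on General Spaces}

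The first result replaces the size of the window in \eqref{eq:coupling} by its square root. It involves the series
\[
\mathcal S_r(B)=\sum_{k\ge1}k\int_{B^k}\esssup_\theta\frac{F_\by(\theta)}{(1+ra(\theta))^2}\,\ell^k(\dd\by),
\]
where the essential supremum is taken with respect to $H$. Its terms are integrals of a maximised likelihood, as in \citet{Shtarkov87}.

\begin{proposition}[Square-root bound]\label{prop:general}
Suppose that, for a function $m\ge0$ and a constant $v\ge0$, one has $\E\mu(f)^2\le H(mf)^2+vH(f^2)$ for all measurable $f\ge0$. Then, for arbitrary $(\beta_t,c_t)_t$, every $s>0$ and every $t\ge2$,
\[
\E D_t(B)\le|\sqrt{r_t}-\sqrt s|\,H(a)^{1/2}+\eps_t\Big(\frac{H(m^2a)}{r_t}+\frac{v\,\mathcal S_{r_t}(B)}{r_t^2}\Big)^{1/2}.
\]
If $\Theta$ has $N^g$ points, then $\mathcal S_r(B)\le N^g$. If $\Theta,\Y\subset\RE^d$, $\ell$ is Lebesgue measure and $K(y,\theta)=K(y-\theta)$ for a probability density satisfying $(H_2)$, then $\mathcal S_r(B)\le C|B|$, uniformly in $H$ and in bounded ranges of $r$.
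\end{proposition}

\subsection{Posterior Decorrelation}

Under $(H_1)$, the \emph{equilibrium system} consists of $W_\infty$, $N_\infty$ and the allocation of each point to its parent. It is an equivariant function of an independently marked Poisson process, so it is stationary and ergodic under the spatial shifts $(\tau_x)_{x\in\RE^d}$.

\begin{proposition}[No long-range order in the posterior]\label{prop:decor}
Assume $(H_1)$--$(H_3)$. For all square-integrable functions $F_1,F_2$ of the equilibrium system,
\[
\lim_{n\to\infty}\frac1{|U_n|}\int_{U_n}\E\big|\Cov(F_1\circ\tau_x,F_2\mid N_\infty)\big|\,\dd x=0 .
\]
\end{proposition}

In the language of ergodic theory, the system is relatively weakly mixing over $N_\infty$. The proof exploits the fact that a spatial average cannot respond to a local change of the data. This is in the spirit of the argument of \citet{AW90} for disordered systems, and $(H_3)$ plays the role of the observability conditions in \citet{RvH15}.

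\subsection{The Gaussian Profile}

Let $(B_n)_n$ be bounded convex subsets of $\RE^d$ whose inradii tend to infinity. Set
\[
b_t=\alpha(r_t-s)+m\eps_t,\qquad \eta_t=|r_t-s|+\eps_t,\qquad G(\sigma)=2\Phi(\sigma/2)-1 .
\]
Here $b_t$ is the difference between the mean intensities of $N_t$ and $N_\infty$, and $G(\sigma)$ is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\sigma,1)$.

\begin{theorem}[Limit profile for $(N_t)_t$]\label{thm:main}
Assume $(H_1)$--$(H_4)$.
\begin{enumerate}
\item[(i)] The constant in \eqref{eq:J} satisfies $0<\|K\|_2^2\le J\le\gamma\,\Var X(0)<\infty$.
\item[(ii)] If $v>0$ or $\inf_t|b_t|/\eta_t>0$, then
\[
\lim_{n\to\infty}\ \sup_{t\ge1}\ \E\,\Big|D_t(B_n)-G\Big(\sqrt{\gamma|B_n|\,(b_t^2+vJ\eps_t^2)}\Big)\Big|=0 .
\]
\item[(iii)] If $\inf_t|b_t|/\eta_t>0$, then
\[
\lim_{n\to\infty}\ \sup_{t\ge1}\ \Big|\bar D_t(B_n)-G\Big(\sqrt{\gamma|B_n|\,b_t^2}\Big)\Big|=0 .
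\]
\end{enumerate}
\end{theorem}

The term $b_t^2$ is the information in the total number of points. The term $vJ\eps_t^2$ is the information that the pattern retains about the spatial arrangement of $\mu$.

\begin{corollary}[Cutoff]\label{cor}
In the time-homogeneous case, assume $(H_1)$--$(H_4)$ and $(m,v)\neq(\alpha s,0)$. Set
\[
I=\frac{(m-\alpha s)^2+vJ}{\alpha s(1+s)},\qquad t_n^*=1+\frac{\log(I|B_n|)}{2\log(1/\rho)} .
\]
Then $\sup_t\E|D_t(B_n)-G(\rho^{\,t-t_n^*})|\to0$.
\end{corollary}

This follows from the theorem, since $b_t=(m-\alpha s)\rho^{t-1}$ and $\eta_t=(1+s)\rho^{t-1}$.

\subsection{Other Time Scales}

Consider the time-homogeneous case and put $T_n=\log|B_n|/\log(1/\rho)$. We say that a distance has \emph{cutoff at $\vartheta T_n$} if its value at time $t_n$ tends to $1$ whenever $t_n-\vartheta T_n\to-\infty$, and to $0$ whenever $t_n-\vartheta T_n\to+\infty$. Remark~\ref{rem:latent} gives $\vartheta=1$ for the latent process, and Corollary~\ref{cor} gives $\vartheta=1/2$ for the observed one. The next result treats initial measures with no independence or stationarity. It also shows that neither the exclusion of $(m,v)=(\alpha s,0)$ nor the conditions on the kernel can simply be dropped.

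\begin{proposition}[Cutoff times]\label{prop:other}
Assume $(H_1)$ in the time-homogeneous case.
\begin{enumerate}
\item[(i)] Let $(H_2)$ hold and fix $M<\infty$. There is a constant $C$ such that
\[
\E D_t(B)\le C\rho^t|B+U_1|^{1/2}
\]
for all $t$, all bounded $B$, and all $\mu$ with $\sup_x\E\mu(x+U_1)^2\le M$. The supremum of $\E D_t(B_n)$ over these $\mu$ has cutoff at $T_n/2$.
\item[(ii)] If $(H_2)$ holds and $\mu(\dd\theta)=\alpha s\,\dd\theta$, then $D_t(B_n)$ has cutoff at $T_n/4$.
\item[(iii)] If $K(y)\propto\|y\|^{-\vartheta d}e^{-\|y\|}$ with $1/2<\vartheta<1$, and $(H_4)$ holds with $v>0$, then $\E D_t(B_n)$ has cutoff at $\vartheta T_n$.
\end{enumerate}
\end{proposition}

\section{Illustration}\label{sec:ill}

Both examples concern the time-homogeneous case.

\begin{example}[Gaussian kernel on $\RE^2$]
Let $K(y)=(\pi\phi^2)^{-1}\exp(-\|y\|^2/\phi^2)$. Then $\|p_\by\|_2^2=k/(2\pi\phi^2)$, so Theorem~\ref{thm:main}(i) and \eqref{eq:Xmom} below give
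\[
1\le2\pi\phi^2J\le1+2s .
\]
From the empty start, $I=\alpha s/(1+s)$. From the stationary start, $I=sJ/(1+s)$. In the second case $t_n^*$ is the horizon beyond which exact knowledge of $W_1$ no longer helps to predict the pattern on $B_n$. The bounds on $J$ place $t_n^*$ in an explicit interval of length $\log(1+2s)/(2\log(1/\rho))$, whatever the value of $\alpha$.
\end{example}

\begin{example}[Discrete base measure]
Let $\Theta$ have $N^g$ points, as in the wildfire application of \citet{BCIP}, and let the kernel be arbitrary. For the stationary start, Proposition~\ref{prop:general} applies with $m=s$ and $v=s^2$. Whenever $\rho^{t-1}\le1/2$, it gives
\[
\E D_t(B)\le\rho^{t-1}\Big(3\sqrt{\E N_\infty(B)}+2\sqrt{N^g}\Big),
\]
whereas \eqref{eq:coupling} gives $2\rho^{t-1}\E N_\infty(B)$.
\end{example}

\section{Discussion}

The latent measure remembers its initial state for as long as one initial atom survives. With a regular kernel, the observed pattern forgets it when about $|B|^{1/2}$ of them are still alive, and Theorem~\ref{thm:main} describes this transition exactly.

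Some questions remain. The constant $J$ is a posterior variance, for which we have bounds but no closed form. Proposition~\ref{prop:other} locates its cutoffs within a bounded number of steps, but does not give their profiles. Autoregressions of order greater than one are not treated.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}

We write $(W,N)$ for $(W_\infty,N_\infty)$, and often omit the index $t$. Positive constants $C$ and $c_0$ may change from line to line.

For finite measures let $\mathsf h(Q_1,Q_2)^2=\int(\sqrt{\dd Q_1}-\sqrt{\dd Q_2})^2$. The Hellinger affinity of $\PP(Q_1)$ and $\PP(Q_2)$ is $e^{-\mathsf h^2/2}$, so their total variation distance is at most $(1-e^{-\mathsf h^2})^{1/2}\le\mathsf h$. Also,
\begin{equation}\label{eq:hell}
\mathsf h(Q_1,Q_2)^2\le\int\min(u^2,|u|)\,\dd Q_1\qquad\text{if }\dd Q_2=(1+u)\,\dd Q_1 .
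\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The pattern is a function of its clusters, so
\[
D_t(B)\le\mathsf h(Q^B_{r,\eps},Q^B_{r,0})+\mathsf h(Q^B_{r,0},Q^B_{s,0}).
\]
We shall use the identity
\begin{equation}\label{eq:geom}
\sum_{k\ge1}k\int_{B^k}F_\by\,\ell^k(\dd\by)=\sum_{k\ge1}k\Big(\frac{ra}{1+ra}\Big)^k=ra(1+ra).
\end{equation}
If $H(F_\by)=0$, then $\mu(F_\by)=0$ almost surely. Hence $Q^B_{r,\eps}\ll Q^B_{r,0}$ almost surely, by Fubini's theorem. By \eqref{eq:QB}, \eqref{eq:hell}, the hypothesis on $\mu$ and the Cauchy--Schwarz inequality,
\begin{align*}
\E\,\mathsf h(Q^B_{r,\eps},Q^B_{r,0})^2
&\le\frac{\eps^2}{r^2}\sum_kk\int_{B^k}\frac{\E\mu(F_\by/(1+ra))^2}{H(F_\by)}\,\ell^k(\dd\by)\\
&\le\frac{\eps^2}{r^2}\Big\{\sum_kk\int_{B^k}H\Big(\frac{m^2F_\by}{(1+ra)^2}\Big)\ell^k(\dd\by)+v\mathcal S_r(B)\Big\}.
\end{align*}
By \eqref{eq:geom}, the sum in braces is at most $rH(m^2a)$.

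For the second distance, note that $Q^B_{r,0}$ is a marginal of $k^{-1}F_\by(\theta)H(\dd\theta)\ell^k(\dd\by)$, and taking marginals does not increase $\mathsf h$. Since $\partial_r\log F_\by=k/(r(1+ra))$, identity \eqref{eq:geom} shows that $\partial_r(F_\by/k)^{1/2}$ has squared $L^2$ norm at most $H(a)/(4r)$. Integrating between $r$ and $s$ bounds the distance by $|\sqrt r-\sqrt s|H(a)^{1/2}$.

If $\Theta$ is finite, bound the supremum in $\mathcal S_r(B)$ by a sum over $\theta$ and use \eqref{eq:geom}. For a convolution kernel, let $\delta=\|K^{2h}\|_1-1$ and $a_h(x)=\int_BK^h(y-x)\dd y$. For $x\in\theta+U_h$ we have $K(y-\theta)\le K^h(y-x)\le K^{2h}(y-\theta)$, and so $a_h(x)\le a(\theta)+\delta$. Therefore
\[
F_\by(\theta)\le(1+r\delta)^k\prod_{i=1}^k\frac{rK^h(y_i-x)}{1+ra_h(x)} .
\]
Averaging over $x\in\theta+U_h$, and then extending the integral to $\RE^d$, gives
\[
\int_{B^k}\esssup_\theta F_\by(\theta)\,\dd\by\le\frac1{|U_h|}\int_{\RE^d}\zeta(x)^k\dd x,\qquad\zeta=(1+r\delta)\frac{ra_h}{1+ra_h}.
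\]
Now $a_h\le1+\delta$ and $\int a_h\le(1+\delta)|B|$. For small $h$ and bounded $r$, the function $\zeta$ is thus bounded by a constant less than one, and $\int\zeta\le C|B|$. Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decor}]
Write $\langle f_x\rangle_n=|U_n|^{-1}\int_{U_n}f_x\,\dd x$ and
\[
\Gamma(F_1,F_2)=\limsup_n\big\langle\E|\Cov(F_1\circ\tau_x,F_2\mid N)|\big\rangle_n .
\]
This is a seminorm in each argument, and $\Gamma(F_1,F_2)\le\|F_1\|_2\|F_2\|_2$. So it suffices to prove $\Gamma=0$ on families with dense linear span. Conditional expectations given $N$ are computed from a fixed regular conditional distribution.

\emph{Step 1: products of intensities.} Let $F$ be a bounded function of $W$. Choose a bounded version $\varphi(N)$ of $\E(F\mid N)$, and put $\varphi_x=\varphi\circ\tau_x$ and $\kappa=\E\varphi(N)^2=\E(F\varphi(N))$. By the pointwise ergodic theorem, almost surely,
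\begin{equation}\label{eq:birk}
\langle\varphi_x(N)^2\rangle_n\to\kappa,\qquad\langle(F\circ\tau_x)\,\varphi_x(N)\rangle_n\to\kappa .
\end{equation}
Let $\mathcal Z$ be the set of configurations for which the first limit fails.

Let $\lambda=K*W$. Since $K$ is bounded and integrable, $\lambda(0)$ has moments of all orders. For $\by\in(\RE^d)^k$ put $\lambda_\by=\prod_i\lambda(y_i)$ and $\delta_\by=\sum_i\delta_{y_i}$. The multivariate Mecke equation \citep[Theorem~4.4]{LP18}, applied given $W$, reads
\[
\E\sum_{\by}\psi(W,N-\delta_\by,\by)=\int\E\big(\psi(W,N,\by)\lambda_\by\big)\dd\by ,
\]
where the sum is over $k$-tuples of distinct points of $N$. The left side vanishes for $\psi=\I\{N+\delta_\by\in\mathcal Z\}$. It also vanishes for $\psi=(F\circ\tau_x-\varphi_x(N+\delta_\by))\psi_0(N,\by)$, whenever $\psi_0$ is bounded and has bounded support in $\by$. Hence, for almost every $\by$, the following hold almost surely:
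\begin{enumerate}
\item[(a)] $N+\delta_\by\notin\mathcal Z$ if $\E(\lambda_\by\mid N)>0$;
\item[(b)] $\E((F\circ\tau_x)\lambda_\by\mid N)=\varphi_x(N+\delta_\by)\E(\lambda_\by\mid N)$ for almost every $x$.
\end{enumerate}
Suppose $\E(\lambda_\by\mid N)>0$. By (a), $\langle\varphi_x(N+\delta_\by)^2\rangle_n\to\kappa$. By (b), \eqref{eq:birk} and conditional dominated convergence,
\[
\langle\varphi_x(N+\delta_\by)\varphi_x(N)\rangle_n=\frac{\E\big(\lambda_\by\langle(F\circ\tau_x)\varphi_x(N)\rangle_n\mid N\big)}{\E(\lambda_\by\mid N)}\to\kappa .
\]
Consequently $\langle(\varphi_x(N+\delta_\by)-\varphi_x(N))^2\rangle_n\to\kappa-2\kappa+\kappa=0$. On the other hand, (b) gives
\[
\Cov(F\circ\tau_x,\lambda_\by\mid N)=\E(\lambda_\by\mid N)\big(\varphi_x(N+\delta_\by)-\varphi_x(N)\big).
\]
So $\langle|\Cov(F\circ\tau_x,\lambda_\by\mid N)|\rangle_n\to0$ almost surely, and this average is at most $2\|F\|_\infty\E(\lambda_\by\mid N)$. Write $\lambda(f)=\int f(y)\lambda(y)\dd y$. Integration over $\by$ and dominated convergence yield
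\[
\Gamma\big(F,\lambda(f_1)\cdots\lambda(f_k)\big)=0,\qquad f_1,\dots,f_k\in C_c(\RE^d).
\]

\emph{Step 2: functions of $(W,N)$.} We have $\lambda(f)=W(\check K*f)$, where $\check K(y)=K(-y)$. By $(H_3)$ and Plancherel's theorem, the functions $\check K*f$ with $f\in C_c(\RE^d)$ are dense in $L^2(\RE^d)$. Since $\Var\,W(g)=\alpha s^2\|g\|_2^2$, the variables $\lambda(f)$ generate $\sigma(W)$ up to null sets. Any finite family of them has a finite moment generating function near the origin, so polynomials are dense in the $L^2$ space of that family. Hence polynomials in the $\lambda(f)$ are dense in $L^2(\sigma(W))$, and Step~1 gives $\Gamma=0$ on this space. Bounded functions of $N$ factor out of the conditional covariance. Therefore $\Gamma=0$ on $L^2(\sigma(W,N))$.

\emph{Step 3: the allocations.} Let $F_1,F_2$ be bounded functions of $W$, $N$ and the parents of the points in $U_j$. As $j$ varies, such functions are dense. Given $(W,N)$, the parents of distinct points are independent, so $\Cov(F_1\circ\tau_x,F_2\mid W,N)=0$ for $x\notin U_{2j}$. For these $x$,
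\[
\Cov(F_1\circ\tau_x,F_2\mid N)=\Cov\big(\E(F_1\mid W,N)\circ\tau_x,\ \E(F_2\mid W,N)\mid N\big),
\]
and Step~2 applies.
\end{proof}

The proof of Theorem~\ref{thm:main} needs some preparation. Assume $(H_1)$ from now on, and let $\CC_B$ be the set of clusters with at least one point in $B$. The measure $Q$ is translation invariant. Thus
\[
\int f\,\dd Q=\int\!\!\int f(\by+x)\,\dd x\,Q^\circ(\dd\by)
\]
for a measure $Q^\circ$ on $\{y_1=0\}$, which gives mass $\alpha q^k/k$ to the clusters of size $k$.

The integral of $K_\by(\theta)$ over $\{\by:\|K_\by\|_1=0\}$ does not depend on $\theta$, and it integrates to zero in $\theta$. It therefore vanishes for every $\theta$, and
\begin{equation}\label{eq:bayes}
p_\by(\theta)Q(\dd\by)=\alpha k^{-1}q^kK_\by(\theta)\,\dd\by\qquad\text{for every }\theta .
\end{equation}
It follows that
\begin{equation}\label{eq:Xmom}
\int k^2\dd Q^\circ=\frac1\gamma,\qquad\E X(\theta)=\alpha s,\qquad\Var X(\theta)=\int k^2\|p_\by\|_2^2\,\dd Q^\circ .
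\end{equation}
By \eqref{eq:bayes} and \eqref{eq:QB} with $a=1$, for $t\ge2$ and given $\mu$, the clusters of $N_t$ have mean measure $(1+u)Q$, where
\begin{equation}\label{eq:u}
1+u(\by)=\Big(\frac{r(1+s)}{s(1+r)}\Big)^k\Big(1+\frac{\eps k\,\mu(p_\by)}{\alpha r(1+r)}\Big).
\end{equation}

\begin{lemma}\label{lem:upper}
Assume $(H_1)$, $(H_2)$ and $\sup_x\E\mu(x+U_1)^2\le M$. There is $z>1$ such that $\int z^k(1+\|p_\by\|_2^2)\dd Q^\circ<\infty$. Moreover, put $g(\by)=\gamma k\{\alpha(r-s)+\eps\mu(p_\by)\}$. For all sufficiently small $\eta=|r-s|+\eps$,
\[
\E\int_{\CC_B}(u-g)^2\dd Q\le C\eta^4|B+U_1| .
\]
For all $t$, one has $\E D_t(B)^2\le C\eta_t^2|B+U_1|$. The constants depend on $\mu$ only through $M$.
\end{lemma}

\begin{proof}
Choose $h\le1$ and $z>1$ with $zq\|K^{2h}\|_1<1$. Put $\tilde\mu(\theta)=\mu(\theta+U_h)/|U_h|$ and $K^h_\by(\theta)=\prod_iK^h(y_i-\theta)$. For fixed $k$, consider
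\[
I_k=\int_{\CC_B}\mu(p_\by)^2\|K_\by\|_1\dd\by=\int_{\CC_B}\mu(K_\by)\mu(p_\by)\,\dd\by .
\]
Substitute $\by+x$ for $\by$, with $x\in U_h$. The domain of integration is then contained in $\CC_{B+U_h}$, and
\[
\mu(K_{\by+x})\le\mu(K_\by^h)\le\int K^{2h}_\by\tilde\mu\,\dd\theta,\qquad\frac1{|U_h|}\int_{U_h}\mu(p_{\by+x})\,\dd x=\int p_\by\tilde\mu\,\dd\theta .
\]
Average over $x$, and use $\E\tilde\mu(\theta)\tilde\mu(\theta')\le M|U_h|^{-2}$ and $\int p_\by=1$. This gives
\[
\E I_k\le C\int_{\CC_{B+U_h}}\|K_\by^{2h}\|_1\dd\by\le Ck\,|B+U_h|\,\|K^{2h}\|_1^k .
\]
The same bound holds with Lebesgue measure in place of $\mu$. Summing over $k$, we obtain
\begin{equation}\label{eq:zk}
\E\int_{\CC_B}z^k\big(1+\mu(p_\by)^2\big)\dd Q\le C|B+U_1| .
\end{equation}
For a unit-rate Poisson process $\mu$ one has $\E\mu(p_\by)^2=1+\|p_\by\|_2^2$. Since $\{y_1\in B\}\subset\CC_B$, the first claim follows.

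The first factor in \eqref{eq:u} is $\exp\{k(\gamma\alpha(r-s)+O(\eta^2))\}$, and $\eps/(\alpha r(1+r))=\gamma\eps+O(\eta^2)$. For small $\eta$, Taylor's formula therefore gives
\[
|u-g|\le C\eta^2z^{k/2}(1+\mu(p_\by)),\qquad|u|\le C\eta z^{k/2}(1+\mu(p_\by)).
\]
The other two claims follow from \eqref{eq:zk} and \eqref{eq:hell}. When $\eta$ is not small, the last claim is trivial, because $D_t\le1$ and $|B+U_1|\ge1$ for nonempty $B$.
\end{proof}

\begin{lemma}\label{lem:lower}
Assume $(H_1)$, and let $\bar\lambda_t=\alpha r_t+\eps_tK*\mu$. For every measurable $A\subset B$, possibly depending on $\mu$,
\[
1-D_t(B)\le C\int_A(1+\bar\lambda_t)\,\dd y\Big/\Big(\int_A|\bar\lambda_t-\alpha s|\,\dd y\Big)^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\mu$. By \eqref{eq:levy}, $\Var\,W_t(g)=\alpha r^2\|g\|_2^2+2\eps r\mu(g^2)$. For bounded $f$ supported in $B$, Jensen's inequality gives $(\check K*f)^2\le\check K*f^2$. Thus $N_t(f)$ has mean $\int f\bar\lambda_t$, and
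\begin{equation}\label{eq:var}
\Var(N_t(f)\mid\mu)\le(1+2r)\int f^2\bar\lambda_t,\qquad\Var\,N(f)\le\|f\|_2^2/\gamma .
\end{equation}
Take $f=\I_A\operatorname{sign}(\bar\lambda_t-\alpha s)$, and apply Chebyshev's inequality at the midpoint of the two means.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $L_n>0$ satisfy $\E L_n=1$, let $\CH_n\subset\CG_n$ be $\sigma$-fields, and let $0\le\sigma\le\sigma_+$. Write $\log L_n=S_n+R_n-\sigma_+^2/2$, where $S_n$ is $\CG_n$-measurable. Suppose that, weakly in probability, the law of $S_n+R_n$ given $\CH_n$ tends to $\mathcal N(0,\sigma_+^2)$, and the law of $R_n$ given $\CG_n$ tends to $\mathcal N(0,\sigma_+^2-\sigma^2)$. Then
\[
\E\big[\big(1-\E(L_n\mid\CG_n)\big)^+\mid\CH_n\big]\to G(\sigma)\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Conditioning on $\CG_n$ gives, for real $\xi$,
\[
\E(e^{i\xi(S_n+R_n)}\mid\CH_n)=e^{-\xi^2(\sigma_+^2-\sigma^2)/2}\,\E(e^{i\xi S_n}\mid\CH_n)+o_P(1).
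\]
Hence the law of $S_n$ given $\CH_n$ tends to $\mathcal N(0,\sigma^2)$, and in particular $(S_n)$ is tight. Next, $L_n$ converges in law to a variable of mean one, so $(L_n)$ is uniformly integrable.

For $M>0$, the map $x\mapsto\min(M,e^x)$ is bounded and Lipschitz. Thus $\E(\min(M,L_n)\mid\CG_n)=\psi_M(S_n)+o_P(1)$, where $\psi_M(x)=\E\min(M,e^{x+R-\sigma_+^2/2})$ and $R\sim\mathcal N(0,\sigma_+^2-\sigma^2)$. As $M\to\infty$, $\psi_M(x)\to e^{x-\sigma^2/2}$ locally uniformly. Uniform integrability and tightness now give
\[
\E(L_n\mid\CG_n)=e^{S_n-\sigma^2/2}+o_P(1).
\]
Finally, $\E(1-e^{S-\sigma^2/2})^+=G(\sigma)$ for $S\sim\mathcal N(0,\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds in (i) follow from Jensen's inequality, \eqref{eq:Xmom} and Lemma~\ref{lem:upper}. By \eqref{eq:bayes},
\[
\Cov(\hat X(0),N(K))=\Cov(X(0),N(K))=\int kp_\by(0)\sum_iK(y_i)\,\dd Q=\|K\|_2^2/\gamma .
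\]
As in \eqref{eq:var}, $\Var\,N(K)\le\|K\|_2^2/\gamma$. The Cauchy--Schwarz inequality gives $J\ge\|K\|_2^2$.

We turn to (ii) and (iii). By convexity and the condition on the inradii, the points within any fixed distance of $\partial B_n$ have volume $o(|B_n|)$. In particular, the mean ergodic theorem holds along $(B_n)$. It suffices to prove the claims along an arbitrary sequence of times $t_n$, and we may pass to subsequences. Write $b_n,\eps_n,\eta_n$ for the values at $t_n$, and assume that $\eta_n^2|B_n|$ has a limit in $[0,\infty]$.

\emph{Step 1: the limit is infinite.} Put $\omega_n=|b_n|+\sqrt v\,\eps_n$. The hypotheses of (ii) give $\eta_n\le C\omega_n$, so $\omega_n^2|B_n|\to\infty$ and the profile tends to one. We have $\bar\lambda_{t_n}-\alpha s=b_n+\eps_n(K*\mu-m)$. If $v=0$, this equals $b_n$. If $v>0$, we may assume that $(b_n,\eps_n)/\omega_n\to(b',\eps')\ne(0,0)$, and then
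\[
\frac1{\omega_n|B_n|}\int_{B_n}|\bar\lambda_{t_n}-\alpha s|\,\dd y\to\E\big|b'+\eps'(K*\mu(0)-m)\big|>0
\]
in probability. In both cases, Lemma~\ref{lem:lower} with $A=B_n$ shows that $D_{t_n}(B_n)\to1$ in probability. For (iii), the counts $N_{t_n}(B_n)$ and $N(B_n)$ have unconditional variances $O(|B_n|)$, and their means differ by $b_n|B_n|$. Chebyshev's inequality gives $\bar D_{t_n}(B_n)\to1$.

In the rest of the proof the limit is finite. Then $\eta_n\to0$, and we may assume that
\[
b_n|B_n|^{1/2}\to b_*,\qquad\eps_n|B_n|^{1/2}\to\eps_* .
\]
Set
\[
\sigma^2=\gamma b_*^2+\gamma vJ\eps_*^2,\qquad\sigma_+^2=\gamma b_*^2+\gamma^2v\eps_*^2\Var X(0).
\]
Take the equilibrium system independent of $\mu$. With $u$ and $g$ evaluated at time $t_n$, define
\[
u_n=u\I_{\CC_{B_n}},\qquad L_n=e^{-Q(u_n)}\prod_{\by\in\Pi}(1+u_n(\by)),\qquad\CG_n=\sigma(\mu,N|_{B_n}).
\]
Given $\mu$, the variable $L_n$ is the likelihood ratio of the clusters that meet $B_n$. Hence
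\begin{equation}\label{eq:DL}
D_{t_n}(B_n)=\E\big[(1-\E(L_n\mid\CG_n))^+\mid\mu\big],\qquad\bar D_{t_n}(B_n)=\E\big(1-\E(L_n\mid N|_{B_n})\big)^+ .
\end{equation}

\emph{Step 2: boundary terms.} Let $\bar\mu=\mu-m\,\dd\theta$, so that $g=\gamma k(b_n+\eps_n\bar\mu(p_\by))$. Define
\[
g_n^\circ=g\,\I\{y_1\in B_n\},\qquad g_n^*=\gamma b_n\sum_i\I_{B_n}(y_i)+\gamma\eps_nk\,\bar\mu(p_\by\I_{B_n}).
\]
Let $\varpi_n(x)=|B_n\triangle(B_n-x)|/|B_n|$, which is at most $2$ and tends to zero for each $x$. Use $\E\bar\mu(f)^2=v\|f\|_2^2$ and integrate over the position of $y_1$. This bounds both $\E\int(g\I_{\CC_{B_n}}-g_n^\circ)^2\dd Q$ and $\E\int(g_n^*-g_n^\circ)^2\dd Q$ by
\[
C\int k^2\Big\{(1+\|p_\by\|_2^2)\sum_i\varpi_n(y_i)+\int p_\by(\theta)^2\varpi_n(\theta)\,\dd\theta\Big\}Q^\circ(\dd\by).
\]
The bound tends to zero by Lemma~\ref{lem:upper} and dominated convergence. The same lemma controls $u-g$, and therefore
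\begin{equation}\label{eq:close}
\E\int(u_n-g_n^\circ)^2\dd Q\to0,\qquad\E\int(u_n-g_n^*)^2\dd Q\to0 .
\end{equation}

\emph{Step 3: the likelihood of the clusters.} We have
\[
\int(g_n^\circ)^2\dd Q=\gamma^2\int_{B_n}\int k^2\big(b_n+\eps_n\bar\mu(p_{\by+x})\big)^2Q^\circ(\dd\by)\,\dd x .
\]
Expand the square and apply the mean ergodic theorem to $\mu$. By \eqref{eq:Xmom}, the limit in probability is $\sigma_+^2$. Also, $|g_n^\circ|\le C|B_n|^{-1/2}k(1+\mu(p_\by))$. Stationarity and dominated convergence then give $\E\int(g_n^\circ)^2\I\{|g_n^\circ|>\delta\}\dd Q\to0$ for each $\delta>0$. By \eqref{eq:close}, in probability,
\begin{equation}\label{eq:lind}
\int u_n^2\,\dd Q\to\sigma_+^2,\qquad\int u_n^2\I\{|u_n|>\delta\}\,\dd Q\to0 .
\end{equation}
Put $Z_n=\int u_n\,\dd(\Pi-Q)$. It follows that, in probability,
\[
\E(e^{i\xi Z_n}\mid\mu)=\exp\int(e^{i\xi u_n}-1-i\xi u_n)\,\dd Q\to e^{-\xi^2\sigma_+^2/2}.
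\]
By \eqref{eq:lind}, $\max_{\by\in\Pi}|u_n(\by)|\to0$ in probability. Given $\mu$, the sum $\sum_\Pi u_n^2\I\{|u_n|\le\delta\}$ has mean $\sigma_+^2+o_P(1)$ and variance at most $\delta^2\int u_n^2\dd Q$. Since $\delta$ is arbitrary, $\sum_\Pi u_n^2\to\sigma_+^2$ in probability. Expanding the logarithm, we obtain
\[
\log L_n=Z_n-\sigma_+^2/2+o_P(1).
\]
Finally, by \eqref{eq:close} and the isometry for compensated Poisson integrals, we may replace $u_n$ by $g_n^*$ in $Z_n$:
\begin{equation}\label{eq:Z}
Z_n=\gamma b_n\big(N(B_n)-\alpha s|B_n|\big)+\gamma\eps_n\bar\mu\big((X-\alpha s)\I_{B_n}\big)+o_P(1).
\end{equation}

\emph{Step 4: the unobserved part.} Use the stationary version $\hat X(\theta)=\hat X(0)\circ\tau_\theta$, and put
\[
\Delta=X-\hat X,\qquad R_n^0=\gamma\eps_n\bar\mu(\Delta\I_{B_n}).
\]
Note that $\gamma^2v\eps_*^2\E\Delta(0)^2=\sigma_+^2-\sigma^2$. We show that the law of $R_n^0$ given $(\mu,N)$ tends to $\mathcal N(0,\sigma_+^2-\sigma^2)$. For this we use the device of two conditionally independent copies \citep{Hoeffding52,DF84}.

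Let $\Delta'$ be a conditionally independent copy of $\Delta$ given $N$, with both copies of the system independent of $\mu$. The pair $(\Delta,\Delta')$ is stationary. We claim that
\begin{equation}\label{eq:overlap}
\frac1{|B_n|}\int_{B_n}\Delta\Delta'\,\dd\theta\to0\quad\text{in }L^1 .
\end{equation}
By the mean ergodic theorem, these averages converge in $L^1$, and the limit is the same along the cubes $U_n$. The limit depends continuously on $X(0)\in L^2$, so we may replace $X(0)$ by a bounded function $F$ of the equilibrium system. In that case
\begin{align*}
\E\Big(\frac1{|U_n|}\int_{U_n}\Delta\Delta'\,\dd\theta\Big)^2
&=\frac1{|U_n|^2}\int_{U_n}\!\int_{U_n}\E\big[\Cov(F\circ\tau_x,F\circ\tau_{x'}\mid N)^2\big]\dd x\,\dd x'\\
&\le\frac C{|U_{2n}|}\int_{U_{2n}}\E|\Cov(F\circ\tau_x,F\mid N)|\,\dd x ,
\end{align*}
which tends to zero by Proposition~\ref{prop:decor}. This proves \eqref{eq:overlap}.

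Let $\nu(\dd w)\dd\theta$ be the L\'evy measure of $\mu$, so that $\int w^2\nu(\dd w)=v$. Let $f$ be a stationary square-integrable field independent of $\mu$. The L\'evy--Khintchine formula gives
\begin{equation}\label{eq:LK}
\E\big(e^{i\eps_n\bar\mu(f\I_{B_n})}\mid f\big)=\exp\Big(-\frac{v\eps_n^2}2\int_{B_n}f^2\dd\theta+o_P(1)\Big).
\end{equation}
Indeed, the error has mean modulus at most
\[
\eps_n^2|B_n|\,\E\int w^2f(0)^2\min(1,\eps_nw|f(0)|)\,\nu(\dd w)\to0 .
\]
Put $\chi_n=\E(e^{i\xi R_n^0}\mid\mu,N)$ and $\chi=e^{-\xi^2(\sigma_+^2-\sigma^2)/2}$. With $f=\xi\gamma\Delta$, formula \eqref{eq:LK} and ergodicity give $\E\chi_n\to\chi$. With $f=\xi\gamma(\Delta-\Delta')$, the left side of \eqref{eq:LK} has mean $\E|\chi_n|^2$. By \eqref{eq:overlap}, the average of $(\Delta-\Delta')^2$ over $B_n$ tends to $2\E\Delta(0)^2$, so $\E|\chi_n|^2\to\chi^2$. Hence $\chi_n\to\chi$ in $L^2$, as required. By the tower property, the same limit holds given $\CG_n$.

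\emph{Step 5: the observed part.} By \eqref{eq:Z}, $Z_n=S_n^0+R_n^0+o_P(1)$, where
\[
S_n^0=\gamma b_n\big(N(B_n)-\alpha s|B_n|\big)+\gamma\eps_n\bar\mu\big((\hat X-\alpha s)\I_{B_n}\big).
\]
This variable depends on $N$ outside $B_n$, which we now remove. Let $\hat X_j(\theta)$ be the stationary version of $\E(X(\theta)\mid N|_{\theta+U_j})$. Define $S_{n,j}$ by replacing $(\hat X-\alpha s)\I_{B_n}$ in $S_n^0$ with $(\hat X_j(\theta)-\alpha s)\I\{\theta+U_j\subset B_n\}$. Then $S_{n,j}$ is $\CG_n$-measurable, and
\[
\limsup_n\E(S_n^0-S_{n,j})^2\le\gamma^2v\eps_*^2\,\E\big(\hat X(0)-\hat X_j(0)\big)^2 .
\]
The right side tends to zero as $j\to\infty$, by martingale convergence. So $S_n=\E(S_n^0\mid\CG_n)$ satisfies $S_n-S_n^0\to0$ in $L^2$.

Thus $\log L_n=S_n+R_n-\sigma_+^2/2$ with $R_n=R_n^0+o_P(1)$. By Steps~3 and~4, Lemma~\ref{lem:loss} applies with $\CH_n=\sigma(\mu)$. In view of \eqref{eq:DL}, $D_{t_n}(B_n)\to G(\sigma)$ in probability, and hence in mean. This proves (ii).

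For (iii), take $S_n$ to be the first term of \eqref{eq:Z}. By \eqref{eq:LK} and ergodicity, the law of the second term given $\Pi$ tends to $\mathcal N(0,\sigma_+^2-\gamma b_*^2)$. Apply Lemma~\ref{lem:loss} with $\sigma(N|_{B_n})$ in place of $\CG_n$ and with $\CH_n$ trivial. This gives $\bar D_{t_n}(B_n)\to G(\sqrt\gamma\,|b_*|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Here $\eps=\rho^{t-1}$, $r=s(1-\eps)$ and $\eta=(1+s)\eps$.

(i) The upper bound is Lemma~\ref{lem:upper}. For $\mu=0$, Lemma~\ref{lem:lower} gives $1-D_t(B)\le C/(\eps^2|B|)$.

(ii) For this $\mu$ we have $g=0$. Lemma~\ref{lem:upper} and \eqref{eq:hell} give $D_t(B)^2\le C\eps^4|B+U_1|$.

For the lower bound, let $a$ correspond to the window $U_1$, and put $w=\eps sa/(1+ra)$. By \eqref{eq:laplace},
\[
\pr(N_t(U_1)=0)=\pr(N(U_1)=0)\exp\Big(-\alpha\int\{w-\log(1+w)\}\,\dd\theta\Big).
\]
Since $\eps sa/(1+s)\le w\le s$, the two void probabilities differ by at least $c_0\eps^2$. Let $Y$ be the volume of the set of $x$ such that $x+U_1$ lies in $B_n$ and contains no point of the pattern. For large $n$, the means of $Y$ under the two laws differ by at least $c_0\eps^2|B_n|$.

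Adding a cluster changes $Y$ by at most $|U_1|$ times the number of its points in $B_n$. The Poincar\'e inequality for Poisson processes \citep[Theorem~18.7]{LP18} bounds a variance by the mean square of such a change, integrated against the cluster intensity. So $\Var\,Y$ is at most $|U_1|^2$ times the variance of the count in $B_n$, which is $O(|B_n|)$ under both laws by \eqref{eq:var}. (At $t=1$ the pattern is Poisson, and its clusters are single points.) Chebyshev's inequality gives $1-D_t(B_n)\le C/(\eps^4|B_n|)$.

(iii) Put $\varkappa=(1-\vartheta)/\vartheta\in(0,1)$, and let $\mathbf Y=(Y_1,\dots,Y_k)$ have independent coordinates of density $K$. We first show that
\begin{equation}\label{eq:sing}
\E\min(1,\eps p_{\mathbf Y}(0))\le Ck^{d+2}\eps^\varkappa .
\end{equation}
Order a cluster by distance from the origin, and let $R=\min(1,\|y_2\|)$, with $R=1$ if $k=1$. If $\|\theta\|\le R/k$ and $\|y\|\ge R$, then $K(y-\theta)\ge e^{-(d+1)/k}K(y)$. If $\|y_1\|>1$, this applies to all the points, and $p_\by(0)\le Ck^d$. Otherwise $\|y_1-\theta\|\le2R$, so that $K(y_1-\theta)\ge c_0R^{-\vartheta d}$ and
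\[
p_\by(0)\le Ck^dK(y_1)R^{-(1-\vartheta)d}.
\]
Now $\pr(\|Y_1\|\le x)\le Cx^{(1-\vartheta)d}$. Since $\varkappa<1$, this implies
\[
\E\min(1,wK(Y_1))\le Cw^\varkappa\quad(w>0),\qquad\E\min(1,\|Y_2\|)^{-\varkappa(1-\vartheta)d}<\infty .
\]
Summing over the at most $k^2$ choices of the two nearest points gives \eqref{eq:sing}.

Let $\Psi(x)=\min(x^2,x)$ and $\eps\le1/2$. By \eqref{eq:u}, $|u|\le C\eps k(1+\mu(p_\by))$. Split $p_\by$ according to whether $\eps p_\by\le1$, and use $\Psi(x+x')\le4x^2+2x'$ together with $(H_4)$. This gives
\[
\E\Psi(|u(\by)|)\le Ck^2\Big(\eps^2+\int\Psi(\eps p_\by(\theta))\,\dd\theta\Big).
\]
By \eqref{eq:bayes}, the $Q^\circ$-integral of $\int\Psi(\eps p_\by)\dd\theta$ over the clusters of size $k$ is $\alpha k^{-1}q^k\eps\,\E\min(1,\eps p_{\mathbf Y}(0))$. The translates of a cluster that meet $B$ have volume at most $k|B|$. Hence \eqref{eq:hell} and \eqref{eq:sing} yield
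\[
\E D_t(B)^2\le C|B|\eps^{1+\varkappa}=C|B|\eps^{1/\vartheta}.
\]

For the lower bound, take $A=\{y\in B_n:\eps K*\mu(y)\ge2\alpha s\}$. On $A$ we have $\bar\lambda_t-\alpha s\ge c_0(1+\bar\lambda_t)$, so Lemma~\ref{lem:lower} gives $1-D_t(B_n)\le C/|A|$. Since $v>0$, there is $w_0>0$ such that the atoms of $\mu$ of mass at least $w_0$ form a Poisson process of positive intensity. The set $A$ contains all points of $B_n$ within distance $c_0\eps^{1/(\vartheta d)}$ of such an atom. Each unit lattice cube inside $B_n$ that contains one of these atoms therefore contributes at least $c_0\eps^{1/\vartheta}$ to $|A|$. By the law of large numbers, $|A|\ge c_0\eps^{1/\vartheta}|B_n|$ with probability tending to one. The two bounds give cutoff at $\vartheta T_n$.
\end{proof}

\end{document}
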